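# Learning from *N*-Tuple Data with *M* Positive Instances at Any Prior Gap: Multiscale Risk Estimation and Optimal Rademacher Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In NTMP learning, one observes $T$ tuples, each with exactly $m$ positives among $n$ instances, and $U$ unlabeled points with known class prior $\pi$. Zhang, Li, Hua and Yang bound the excess risk by Rademacher complexities divided by the gap $\Delta=|\pi-m/n|$. We determine the optimal distribution-free Rademacher bound for arbitrary bounded function classes and every gap, including zero. Let $A=\Delta^2\min\{nT,U\}$, and let $\mathfrak R_k$ be the worst-case Rademacher complexity on $k$ points. The bound is a dyadic sum of the terms $\theta\,\mathfrak R_{A\theta^2+T\theta^4}$, plus an explicit cost of deciding which class is positive. No bound in terms of these complexities can be smaller by more than a constant factor. For each individual nondegenerate class, the bound is minimax optimal up to one logarithm. For fixed $(n,m)$ with $m\ne n/2$ and $\mathfrak R_k\asymp k^{-1/p}$ with $p\ge6$, tuples alone attain the fully supervised rate.

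## 1. Introduction

Counting the positives in a group is often cheaper than locating them. Zhang, Li, Hua and Yang [1] formalize such supervision as learning from $n$-tuples with $m$ positives (NTMP). They pool all tuple instances into a mixture with positive rate $\alpha=m/n$ and contrast it with an unlabeled sample of prior $\pi$. This gives an unbiased risk estimator (URE). Their main guarantee [1, Theorem 7], in distribution-free form, is

$$
R(\hat g)-\inf_{g\in\mathcal G}R(g)\le\frac{C}{\Delta}\Big(\mathfrak R_N+\sqrt{L/N}\Big),\qquad N=\min\{nT,U\},\tag{1.1}
$$

with probability at least $1-e^{-L}$, for $L\ge1$.

This bound loses in two ways. For rich classes, dividing a complexity by $\Delta$ costs far more than multiplying the sample size by $\Delta^2$. Pooling also discards the dependence created by an exact count, which is informative even when $\Delta=0$. That dependence is useful only above a signal level that grows with the number of functions being estimated. We therefore decompose the class into scales and decide separately at each scale whether to use it.

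**Our contributions**

- **The gap as a sample size.** We replace $\mathfrak R_N/\Delta$ in (1.1) by $\mathfrak R_{\Delta^2N}$, with an absolute constant (Theorem 2).
- **A bound for every class and every gap.** Theorem 3 combines the gap with the within-tuple dependence. It allows $\Delta=0$ and $U=0$.
- **Optimality.** Theorem 4 gives a lower bound for each class and shows that the full dyadic sum is necessary in general.
- **Rate transitions.** For $\mathfrak R_k\asymp k^{-1/p}$, the rate changes form at $p=4$. With no unlabeled data, it changes at $p=6$ (Corollary 5).

Sec. 2 gives notation and related work. Sec. 3 presents the method and its guarantees, and Sec. 4 computes rates. Sec. 5 concludes. Appendices A–C contain the full proofs.

## 2. Preliminaries

### 2.1 Supervised Learning

Let $P_+$ and $P_-$ be the class-conditional laws, let $\pi\in(0,1)$, and write $Qf=\int f\,dQ$. The risk of a scoring function $g$ is

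$$R(g)=\pi P_+\ell(g,+1)+(1-\pi)P_-\ell(g,-1).$$

As in [1], the class $\mathcal G$ is bounded and the loss is Lipschitz. We normalize so that $|g|\le1$ and $\ell(\cdot,y)$ is 1-Lipschitz. For general constants $C_g$ and $\rho$, apply the results to $\mathcal G/C_g$ and multiply by $\rho C_g$. We take $\mathcal G$ countable to avoid measurability questions.

### 2.2 Related Work

**UU learning.** Lu et al. [2] reconstruct the risk from two unlabeled samples with different priors. Scott and Zhang [3] combine many such pairs. As in [1], the gap divides the complexity term.

**Pairwise and grouped observations.** Bao et al. [4] learn a classifier from pairwise labels up to a sign and then determine the sign. Vandermeulen and Scott [5] identify mixture components from moments of grouped observations. We use both ideas. The exponents $1/4$ and $1/6$ that arise below are familiar from weakly separated parametric mixtures [6, 7].

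**Learning from label proportions (LLP).** Applebaum et al. [8] obtain sharp variance bounds for random bags by exploiting fluctuations of the count. NTMP has no such fluctuations. Ma et al. [9] match higher factorial moments and prove a generalization bound for that objective, which does not control instance-level excess risk.

**Techniques.** Selection from an empirical cover goes back at least to Buescher and Kumar [10]. Combining robust mean estimates along a chain follows Bartl and Mendelson [11]. Our entropy estimates rest on Rudelson and Vershynin [12]. The likelihood expansion in our lower bounds follows Han and Niles-Weed [13].

| Symbol | Meaning |
|---|---|
| $T\ge1,\ U\ge0$ | Numbers of tuples and unlabeled points |
| $\alpha=m/n$ | Tuple positive rate, with $0<m<n$ |
| $\kappa=\alpha(1-\alpha),\ \zeta=\lvert1-2\alpha\rvert$ | Label variance and imbalance |
| $P=\alpha P_++(1-\alpha)P_-$ | Marginal of a tuple instance |
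| $D=P_+-P_-$ | Class contrast |
| $\Delta=\lvert\pi-\alpha\rvert,\ N=\min\{nT,U\},\ A=\Delta^2N$ | Gap, smaller sample size, effective sample size |

## 3. Multiscale Risk Minimization Method

### 3.1 Data Generation

We use the model of [1, Lemma 1]. In each tuple, the positive positions form a uniformly random $m$-subset. Given the labels, the instances are independent with laws $P_\pm$. The tuples are independent of one another and of $U$ i.i.d. points from $P_U=\pi P_++(1-\pi)P_-$. We have

$$P_+=P+(1-\alpha)D,\qquad P_-=P-\alpha D,\qquad P_U=P+(\pi-\alpha)D.\tag{3.1}$$

Since $P$ is sampled directly, risk estimation reduces to estimating $D$. The URE of [1] does so through the last identity.

### 3.2 Unbiased Moments

Given three independent tuples $X,X',X''$, put $Z_j(f)=2f(X_j)-f(X'_j)-f(X''_j)$. For $q\in\{2,3\}$, define

$$W_q(f_1,\dots,f_q)=\sum_{j_1,\dots,j_q\text{ distinct}}\ \prod_{s=1}^qZ_{j_s}(f_s).$$

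**Lemma 1 (Tuple moments).** *For functions in $L^2(P)$,*

$$\mathbb EW_2(f,h)=-6n\kappa\,(Df)(Dh),\qquad \mathbb EW_3(h,h,h)=12n\kappa(1-2\alpha)(Dh)^3.$$

*Moreover, $\mathbb EW_q^2\le Cn^q\prod_sPf_s^2$, where $C$ depends only on a lower bound for $\kappa$.*

The proof is in Appendix B.1. Second moments determine $D$ up to one sign. Either the third moment or the unlabeled sample can supply that sign.

### 3.3 Theoretical Analysis

**Complexity measure.** With independent uniform signs $\sigma_i$, let

$$\mathfrak R_k(\mathcal H)=\sup_{x_1,\dots,x_k}\mathbb E\sup_{h\in\mathcal H}\frac1k\sum_{i=1}^k\sigma_ih(x_i),\qquad \mathfrak R_k=\mathfrak R_k(\mathcal G).$$

Noninteger sample sizes are rounded up. Up to an absolute factor, $\mathfrak R_k$ is the supremum over distributions of the complexity used in [1] (Appendix A). Throughout, $L\ge1$.

**Theorem 2 (The gap as a sample size).** *If $A>0$, there is an estimator $\hat R$ such that, for all $P_\pm$, with probability at least $1-e^{-L}$,*

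$$\sup_{g\in\mathcal G}|\hat R(g)-R(g)|\le C\big(\mathfrak R_A+\sqrt{L/A}\big),$$

*where $C$ is absolute.*

The proof is in Appendix B.2. Lemma A.1 gives $\mathfrak R_A\le3\mathfrak R_N/\Delta$, so this bound implies (1.1). When $\mathfrak R_k\asymp k^{-1/p}$, it improves the factor $\Delta^{-1}$ to $\Delta^{-2/p}$.

For the main result, use the convention $1/0=\infty$ and define

$$\omega=\min\Big\{1,\ \Big(\frac LA\Big)^{1/2},\ \Big(\frac{nL}{\zeta^2T}\Big)^{1/6}\Big\},\qquad \Phi(\theta)=\theta\,\mathfrak R_{A\theta^2+T\theta^4}.$$

Let $\theta_*=\min\{1,\max\{\omega,\sqrt{A/T}\}\}$ and $J=\lfloor\log_2(1/\theta_*)\rfloor$, and set

$$\mathcal B_L=\omega+\sum_{j=0}^J\Phi(2^{-j}).\tag{3.2}$$

**Theorem 3 (Generalization bound at any gap).** *There is an estimator $\hat R$ such that, for all $P_\pm$, with probability at least $1-e^{-L}$,*

$$\sup_{g\in\mathcal G}|\hat R(g)-R(g)|\le C\mathcal B_L.$$

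*On this event, any $\hat g\in\mathcal G$ minimizing $\hat R$ to within $\mathcal B_L$ has excess risk at most $(2C+1)\mathcal B_L$. There is also a learner with expected excess risk at most $C\mathcal B_1$. The constant depends only on a lower bound for $\kappa$.*

*Proof sketch.* Decompose each loss function into increments, with about $\exp(T\theta^4)$ possible increments at scale $\theta$. Second moments locate one witness function whose contrast $w$ is certifiably large. On fresh tuples, correlation with the witness estimates normalized increments with error $O(\theta^2/w)$. We use this estimate when $w$ is large compared with $\theta$. At the other scales all contrasts are $O(\theta)$, and we estimate them by zero. Using a single witness keeps the signs consistent across scales. Appendix B.3 gives the full proof.

**Remarks.** (i) The term $\Phi(\theta)$ corresponds to classes that differ by a relative amount $\theta$. For such classes, the data carry at most of order $A\theta^2+T\theta^4$ bits of information (Lemma C.1).

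(ii) If $A>0$, one may clamp the URE of [1] to the band $[\hat R-C\mathcal B_L,\hat R+C\mathcal B_L]$. On the event of Theorem 3, this never increases its error and reduces it to at most $2C\mathcal B_L$. The distribution-dependent guarantee of [1] can thus be kept together with ours, after a union bound.

### 3.4 Minimax Lower Bounds

Consider the class-balanced hinge loss on $[-1,1]$:

$$\ell(t,+1)=(1-\pi)(1-t),\qquad \ell(t,-1)=\pi(1+t).$$

It is 1-Lipschitz, and for binary classifiers with $\pi=1/2$ it is the 0–1 loss. Let $\mathcal M(\mathcal G)$ be the minimax expected excess risk for this loss. The infimum is over possibly randomized learners with output in $\mathcal G$, and the supremum is over $P_\pm$. Put

$$\nu=\sup_{g,g',x,x'}\big[(g-g')(x)-(g-g')(x')\big]\in[0,4].$$

We call $\mathcal G$ nondegenerate if $\nu>0$. This fails only when all its members differ by constants.

**Theorem 4 (Optimality).** *Take $L=1$. There is an absolute $c>0$ such that the following hold for every $\mathcal G$ and all $n,m,\pi,T,U$.*

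*(a)* $\ \mathcal M(\mathcal G)\ge c\,\pi(1-\pi)\,\nu\,\big(\omega+\sup_{0<\theta\le1}\Phi(\theta)\big).$

*(b) Some $[-1,1]$-valued class $\mathcal G'$, which may depend on these parameters, satisfies $\mathfrak R_k(\mathcal G')\le\mathfrak R_k(\mathcal G)$ for all $k$ and*

$$\mathcal M(\mathcal G')\ge c\,\pi(1-\pi)\,\nu\,\mathcal B_1,$$

*where $\nu$ and $\mathcal B_1$ are those of $\mathcal G$.*

The proof is in Appendix C.

**Takeaways.** Constants here depend on $\kappa,\pi,\nu$.

(i) By (b), the expression (3.2) is the best possible bound in terms of $(\mathfrak R_k)_{k\ge1}$.

(ii) By (a), it is optimal for each nondegenerate class within a factor $J+1\le1+\frac14\log_2T$ (see (B.1)). The factor is constant when $A\gtrsim T$.

(iii) Fix $(n,m)$ and a nondegenerate class with $\mathfrak R_k\to0$. As $T\to\infty$, uniformly consistent learning is possible exactly when $m\ne n/2$ or $A\to\infty$.

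## 4. Rates for Polynomial Complexity

**Corollary 5 (Minimax rates).** *Let $\mathcal G$ be nondegenerate with $\mathfrak R_k\asymp k^{-1/p}$, where $p\ge2$. With $L=1$ and constants depending only on $\mathcal G,\kappa,\pi$,*

$$
\mathcal M(\mathcal G)\asymp
\begin{cases}
A^{-1/p},&A\ge T,\\
\omega+T^{-1/p},&A<T,\ p>4,\\
A^{1/2-2/p}\,T^{1/p-1/2},&\sqrt T\le A<T,\ p<4,\\
\omega,&A<\sqrt T,\ p<4.
\end{cases}
$$

*Proof.* If $A\ge T$, then $J=0$ and $\omega\le A^{-1/2}$. Otherwise $\Phi(\theta)\asymp T^{-1/p}\theta^{1-4/p}$ on $[\theta_*,1]$, so for $p\ne4$ the sum in (3.2) is geometric and Theorems 3 and 4(a) match.

The first term dominates for $p>4$ and the last for $p<4$. If $A\ge\sqrt T$, then $\theta_*=\sqrt{A/T}$ and $\Phi(\theta_*)\gtrsim A^{-1/2}\ge\omega$. If $A<\sqrt T$, then $\theta_*=\omega$ and $\Phi(\theta_*)\le\omega$. ∎

Bounded Lipschitz functions on $[0,1]^p$, $p\ge3$, are a standard example. Three consequences follow.

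- **No unlabeled data.** For fixed $(n,m)$ with $m\neq n/2$ and $p>4$, the rate is $T^{-1/6}+T^{-1/p}$. For $p\ge6$, revealing every label would change only the constant (Appendix C.2). Bound (1.1) does not apply here.
- **A small effective sample.** For $p>4$, the rate $T^{-1/p}$ is reached once $N\ge T^{2/p}\Delta^{-2}$. Bound (1.1) requires $N\gtrsim T\Delta^{-p}$.
- **Combining both sources.** For $2<p<4$ and $\sqrt T\ll A\ll T$, the rate is faster than both $A^{-1/p}$ and $T^{-1/4}$.

## 5. Conclusion

The optimal distribution-free Rademacher bound for NTMP learning is (3.2). The prior gap enters only through the effective sample size $A$, and exact counts supply information that remains when the gap closes.

**Limitations and future work.** (i) The estimator searches exponentially large covers, and we make no claim of computational efficiency. (ii) Theorem 3 uses the conditional independence in the model of [1], and its constant is not optimized as $\alpha$ approaches 0 or 1. (iii) For an individual class, a logarithmic gap can remain, for example at $p=4$.

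## Appendix A. Complexity Tools

Constants in this appendix are absolute. Write $[h]_b$ for $h$ clipped to $[-b,b]$, and $\|h\|_Q=(Qh^2)^{1/2}$. We use the following known facts.

**(F1)** Composition with a 1-Lipschitz map does not increase $\mathfrak R_k$. If $X_1,\dots,X_s$ are independent, $\mathcal H$ is bounded by 2 and $z\ge1$, then with probability at least $1-e^{-z}$,

$$\sup_h\Big|\frac1s\sum_i\big(h(X_i)-\mathbb Eh(X_i)\big)\Big|\le2\mathfrak R_s(\mathcal H)+C\sqrt{z/s}.$$

These are contraction, symmetrization and McDiarmid's inequality. They apply to pooled tuples after conditioning on the labels.

**(F2)** [14, Theorem 2] From $s$ i.i.d. copies of $W$ and $1\le z\le s/16$, median-of-means estimates $\mathbb EW$ within $C\sqrt{z\operatorname{Var}(W)/s}$ with probability at least $1-e^{-z}$. For larger $z$ we output zero. The error bound $C\sqrt{z\,\mathbb EW^2/s}$ then holds for every $z\ge1$.

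**(F3)** [12, Theorem 4.4] In a class bounded by 1 on $M$ points, a subset that is $1/12$-separated in sup norm has log-cardinality at most $Cv\log^2(2M/v)$. Here $v$ is the largest size of a $c$-shattered set. A set is $t$-shattered if, for some level function $a$, the class realizes on it every pattern of the alternatives $h\le a$ and $h\ge a+t$.

**(F4)** [15, Chapter 2] For a finite class, let $\gamma_2(Q)=\inf\sup_f\sum_{i\ge0}2^{i/2}\operatorname{diam}_Q\mathcal A_i(f)$. The infimum is over partitions with $|\mathcal A_0|=1$ and $|\mathcal A_i|\le2^{2^i}$, and $\mathcal A_i(f)$ is the cell of $f$. If $Q$ is uniform on $x_1,\dots,x_s$, then $\gamma_2(Q)\asymp\mathbb E\sup_fs^{-1/2}\sum_i\xi_if(x_i)$ for independent standard Gaussians $\xi_i$. The corresponding Rademacher average is at most $C\gamma_2(Q)$.

**Lemma A.1 (Changing the sample size).** *$\mathfrak R_k(\mathcal H)$ is nonincreasing in $k$. For integers $d\le k$, points $x_i$ and $a\in\mathbb R^d$,*

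$$\mathbb E\sup_h\sum_{i\le d}\sigma_ia_ih(x_i)\le3\|a\|_2\sqrt k\,\mathfrak R_k(\mathcal H).$$

*In particular, $\sqrt d\,\mathfrak R_d(\mathcal H)\le3\sqrt k\,\mathfrak R_k(\mathcal H)$.*

*Proof.* Averaging the leave-one-out sums gives monotonicity. Jensen's inequality shows that $k\mathfrak R_k$ is nondecreasing.

Normalize $\|a\|_2^2=k$ and repeat $x_i$ exactly $\lceil a_i^2\rceil$ times. This uses at most $2k$ points. The sum of the signs attached to $x_i$ is symmetric, and its mean absolute value is at least $|a_i|/\sqrt2$ by Khintchine's inequality. Jensen's inequality and contraction bound the left side by $\sqrt2\cdot2k\mathfrak R_{2k}\le3k\mathfrak R_k$. ∎

To compare with the complexity in [1], sample $k$ indices uniformly from a fixed design of size $k$. Each appears with probability at least $1-1/e$. Dropping repeats and applying Jensen's inequality shows that the sampled complexity is at least $1-1/e$ times that of the design.

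**Lemma A.2 (Sup-norm entropy).** *There is $K_0\ge1$ with the following property. Suppose $\mathfrak R_k(\mathcal H)\le r$, $t\ge K_0r>0$, and $\mathcal H$ is bounded by $3t$. On any $M$ points, a subset that is $t/4$-separated in sup norm has log-cardinality at most $C(kr^2/t^2)^{3/4}M^{1/4}$.*

*Proof.* By (F3), the log-cardinality is at most $Cv^{3/4}M^{1/4}$, where $v$ points are $ct$-shattered. If $v\ge1$, then $\mathfrak R_v(\mathcal H)\ge ct/2>r$ for large $K_0$. Hence $v<k$, and Lemma A.1 gives $v\le Ckr^2/t^2$. ∎

The next lemma is a variant of the iteration behind [12, Theorem 1.3].

**Lemma A.3 (Partitions).** *For every probability measure $Q$ and integer $k\ge1$, a bounded class $\mathcal H$ has a partition into at most $2^k$ cells of $L^4(Q)$-diameter at most $C\mathfrak R_k(\mathcal H)$.*

*Proof.* Let $r=\mathfrak R_k(\mathcal H)$. If $r=0$, the class is a singleton. Otherwise put $t_i=2^iKr$ and $\mu_i=2^{-5i}$, with $K\ge K_0$ large.

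Fix a function $a$. Consider a finite subset of $\{[h-a]_{2t_i}:h\in\mathcal H\}$ whose distinct members satisfy $Q(|e-e'|>t_i)>\mu_i$. Let $E$ be its log-cardinality and suppose $E>0$. By a union bound, some $\lceil2E/\mu_i\rceil\le4E/\mu_i$ points drawn from $Q$ separate all pairs by $t_i$. Lemma A.2 gives

$$E\le C(k4^{-i}K^{-2})^{3/4}(E/\mu_i)^{1/4},\quad\text{so}\quad E\le CkK^{-2}2^{-i/3}.$$

Fix a maximal such subset for each $a$ and $i$.

Choose $i_0$ with $t_{i_0}\ge\sup_h\|h\|_\infty$ and set $a_{i_0}=0$. Given $h$ and $a_{i+1}$, choose $e$ in the corresponding maximal subset with $Q(|[h-a_{i+1}]_{2t_i}-e|>t_i)\le\mu_i$. Put $a_i=a_{i+1}+e$.

By downward induction, $Q(|h-a_i|>t_i)\le\sum_{l\ge i}\mu_l\le2\mu_i$. Also $|a_i-a_0|\le2t_i$. Thus $Q(|h-a_0|>3t_i)\le2\mu_i$ for $i\le i_0$, and $|h-a_0|\le3t_{i_0}$ everywhere. Summing these tails gives $\|h-a_0\|_{L^4(Q)}\le Ct_0$.

There are at most $\exp(CkK^{-2}\sum_i2^{-i/3})\le2^k$ possible functions $a_0$. Group the members of $\mathcal H$ by their $a_0$. ∎

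The following auxiliary lemma is in the spirit of Tomczak-Jaegermann's computation of operator norms with few vectors [16].

**Lemma A.4 (Finite classes).** *If $\mathcal N$ is bounded and $|\mathcal N|\le2^k$, then $\sqrt s\,\mathfrak R_s(\mathcal N)\le C\sqrt k\,\mathfrak R_k(\mathcal N)$ for every integer $s\ge1$.*

*Proof.* Put $r=\mathfrak R_k(\mathcal N)$, which we may assume positive. Let $Q$ be uniform on any $s$ points. By (F4), it suffices to prove $\gamma_2(Q)\le C\sqrt k\,r$.

Let $Q'$ be the empirical measure of $k$ draws from $Q$. Conditioning on the absolute values of the Gaussians, Lemma A.1 and (F4) give $\gamma_2(Q')\le C\sqrt k\,r$ for every realization.

For $2^i<k$, put $\lambda_i=\sqrt{k/2^i}$, $b_i=\lambda_i^{4/3}r$ and

$$V_i=\sup_{h\in\mathcal N-\mathcal N}(Q-Q')\min\{h^2,b_i^2\}\ge0.$$

Symmetrization and contraction give $\mathbb EV_i\le8b_ir$. Since

$$\sum_{2^i<k}2^{i/2}\lambda_i^{2/3}r=\sqrt k\,r\sum_{2^i<k}\lambda_i^{-1/3}\le C\sqrt k\,r,$$

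we can fix $Q'$ with $\sum_i2^{i/2}\sqrt{V_i}\le C\sqrt k\,r$.

Lemmas A.3 and A.1 give a partition $\mathcal C_i$ with at most $2^{2^i}$ cells of $L^4(Q)$-diameter at most $C\lambda_ir$. If $h$ is a difference within one cell, then $Qh^2\le Q'h^2+V_i+Qh^4/b_i^2$. Hence

$$\|h\|_Q\le\|h\|_{Q'}+\sqrt{V_i}+C\lambda_i^{2/3}r.$$

Take partitions $\mathcal A_i$ witnessing the bound on $\gamma_2(Q')$. At level $i+1$, use the common refinement of $\mathcal A_i$ and $\mathcal C_i$ while $2^i<k$, and singletons afterwards. Level 0 has diameter at most $2\mathfrak R_1(\mathcal N)\le6\sqrt k\,r$. Summing over levels proves the claim. ∎

The last tool is a relative deviation bound of the kind used in margin theory [17].

**Lemma A.5 (Transfer of tails).** *Let $\mathcal H$ be bounded by 2, let $\hat P$ be the empirical measure of $M$ i.i.d. draws from $P$, and let $r\ge\mathfrak R_M(\mathcal H)+\sqrt{L/M}$. With probability at least $1-e^{-L}/10$, for all $h\in\mathcal H$ and $s>0$,*

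$$P(|h|>s)\le4\hat P(|h|>s/4)+C(r/s)^{3/2}.$$

*Proof.* Fix $t=2^{-i}\ge K_0r$ with $i\ge0$. Put $\mu=K(r/t)^{3/2}$ with $K$ large, so that $M\mu\ge KL4^i$. Suppose some $h$ satisfies

$$P(|h|>2t)>4\hat P(|h|>t)+\mu.\tag{A.1}$$

In an independent sample of size $M$, the count of $\{|h|>2t\}$ is at least half its mean with probability at least $1/2$, by Chebyshev's inequality.

On the combined $2M$ points, take a maximal $t/4$-separated subset of $\{\min(|h|,3t):h\in\mathcal H\}$ and threshold its members at $3t/2$. By Lemma A.2, this gives at most $\exp(CM(r/t)^{3/2})$ sets. For every $h$, one of them lies between $\{|h|>2t\}$ and $\{|h|>t\}$.

On the event just described, the counts $a,b$ of that set in the two samples satisfy $b\ge2a$ and $b\ge M\mu/2$. In particular $b-a\ge(a+b)/3$. Swap corresponding points of the two samples independently at random. The sum $a+b$ is unchanged, so Hoeffding's inequality bounds the probability of these conditions by $e^{-M\mu/36}$ for each set.

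For large $K$, (A.1) therefore has probability at most $2e^{-M\mu/72}$. The sum over $i$ is at most $e^{-L}/10$. Given $s<2$, use the dyadic $t\in(s/4,s/2]$. The claim is trivial if this $t$ is below $K_0r$, or if $s\ge2$. ∎

## Appendix B. Proofs of the Upper Bounds

Subtracting $\ell(0,y)$ changes $R$ by a known constant, so assume $\ell(0,y)=0$. Then $|R|\le1$. Write $r_k=\mathfrak R_k+\sqrt{L/\lceil k\rceil}$. By Lemma A.1, changing $k$ by a constant factor changes $r_k$ by at most a constant factor.

### B.1 Proof of Lemma 1

Code the labels as $0$ and $1$, and put $\xi_j=2Y_j-Y_j'-Y_j''$. Then $|\xi_j|\le2$ and $\sum_j\xi_j=0$. Given the labels,

$$Z_j(f)=\xi_jDf+\varepsilon_j(f),$$

where the $\varepsilon_j$ are centered and independent over $j$. Both $\mathbb E[\varepsilon_j(f)^2\mid\text{labels}]$ and $(Df)^2$ are at most $CPf^2$, because $P_\pm\le P/\kappa$.

Let $e_l$ denote the elementary symmetric polynomial of degree $l$. The conditional mean of $W_q$ is $q!\,e_q(\xi)\prod_sDf_s$. Newton's identities give $2e_2(\xi)=-\sum_j\xi_j^2$ and $6e_3(\xi)=2\sum_j\xi_j^3$. Since $\mathbb E\xi_j^2=6\kappa$ and $\mathbb E\xi_j^3=6\kappa(1-2\alpha)$, the two identities follow.

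For the second moment, expand $W_q$ according to the set $S\subseteq\{1,\dots,q\}$ of factors that contribute an $\varepsilon$. With $l=q-|S|$, the coefficient of $\prod_{s\in S}\varepsilon_{j_s}(f_s)$ is $l!\,e_l(\xi')\prod_{s\notin S}Df_s$. Here $\xi'$ is $\xi$ with the entries $j_s$ removed.

The first three power sums of $\xi'$ are at most $6$, $4n$ and $8n$ in absolute value. Hence $|e_l(\xi')|\le Cn^{l/2}$. Products over different index sets are conditionally orthogonal, and each index set occurs at most six times. So each $S$ contributes a second moment of at most $Cn^{|S|}n^l\prod_sPf_s^2$. ∎

### B.2 Proof of Theorem 2

If $A<4$, take $\hat R=0$. Otherwise let $\hat Q$ be the empirical measure of $\lfloor U/2\rfloor$ unlabeled points, and let $k=\lceil A\rceil\le U$. Lemma A.3 gives a set $\mathcal N\subseteq\mathcal G$ of size at most $2^k$ and representatives $g^\circ\in\mathcal N$ with $\hat Q|g-g^\circ|\le C\mathfrak R_k$.

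Apply (F1) to $\{|g-g'|:g,g'\in\mathcal G\}$. With probability at least $1-e^{-L}/2$, for all $g$,

$$|R(g)-R(g^\circ)|\le P_U|g-g^\circ|\le Cr_k.$$

Estimate $P$ from the pooled tuples, $P_U$ from the remaining unlabeled points, and $D$ by $(\hat P_U-\hat P)/(\pi-\alpha)$. Let $\hat R(g)$ be the resulting estimate of $R(g^\circ)$ from (3.1). These data are independent of $\mathcal N$. By (F1) and Lemma A.4, with probability at least $1-e^{-L}/2$, the error on $\mathcal N$ is at most

$$\frac{C}{\Delta\sqrt N}\big(\sqrt k\,\mathfrak R_k+\sqrt L\big)\le Cr_k.\qquad∎$$

### B.3 Proof of Theorem 3

Constants may now depend on a lower bound for $\kappa$. If $A\ge T$, then $J=0$ and $\omega=\min\{1,\sqrt{L/A}\}$, so Theorem 2 or $\hat R=0$ suffices. If $\omega$ exceeds a small absolute constant $c_0$, take $\hat R=0$. Assume from now on that $A<T$ and $\omega\le c_0$.

Whenever $A<T$ and $\omega<1$, we have

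$$\sqrt{L/T}\le\omega\theta_*\le\theta_*^2.\tag{B.1}$$

If $\omega=\sqrt{L/A}$, this follows from $\theta_*\ge\sqrt{A/T}$. Otherwise it follows from $\sqrt{L/T}\le\omega^3$ and $\theta_*\ge\omega$. In particular, $T\ge L/c_0^2$.

For $0\le j\le J$, put $\theta_j=2^{-j}$ and $k_j=\lceil T\theta_j^4\rceil$. Then

$$16^{J-j}L\le k_j\le2T\theta_j^4,\qquad A\theta_j^2\le T\theta_j^4.$$

Lemma A.1 and (B.1) give

$$\sum_{j=0}^J\theta_jr_{k_j}\le C\sum_{j=0}^J\Phi(\theta_j)+\frac{2\sqrt{L/T}}{\theta_J}\le C\mathcal B_L.\tag{B.2}$$

Let $\mathcal F=\{\ell(g,y):g\in\mathcal G,\ y=\pm1\}\cup\{0\}$. For each $y$, fix one loss function $f^y$. The positive part of a supremum of signed sums is at most the supremum for the differences $f-f^y$ plus the absolute signed sum for $f^y$. Contraction therefore gives $\mathfrak R_k(\mathcal F)\le2r_k$, and so $\mathfrak R_k(\mathcal F-\mathcal F)\le4r_k$.

Split the tuples into three blocks of size $\lfloor T/3\rfloor$. Let $\hat P$ be the empirical measure of the first instances of the tuples in block 1. By (F1), $\sup_{\mathcal F}|\hat Pf-Pf|\le Cr_T\le C\mathcal B_L$. By (3.1), it remains to estimate $D$ on $\mathcal F$.

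The proof uses at most ten events, including this one. Each is arranged to fail with probability at most $e^{-L}/10$.

**Step 1: decomposition (block 1).** Lemma A.3 gives maps $f\mapsto f_j\in\mathcal F$, each with at most $2^{k_j}$ values, such that $\|f-f_j\|_{\hat P}\le Cr_{k_j}$. Work on the event of Lemma A.5 for $\mathcal F-\mathcal F$, with $r=Cr_T$. Integrating its tail bound gives $P|f-f_0|\le Cr_T$.

For $j<J$, set

$$s_j=r_{k_j}+\theta_j^{-1/3}r_T,\qquad b_j=s_j/\theta_j,\qquad h_j=[f_j-f_{j+1}]_{b_j}.$$

We have $\|f_j-f_{j+1}\|_{\hat P}\le Cs_j$ and $r_T^{3/2}\le\theta_j^{1/2}s_j^{3/2}$. Integrating the tail bound below and above $b_j$ gives

$$Ph_j^2\le Cs_j^2+Cr_T^{3/2}b_j^{1/2}\le C_1^2s_j^2,$$

$$P|f_j-f_{j+1}-h_j|\le Cs_j^2/b_j+Cr_T^{3/2}b_j^{-1/2}\le C\theta_js_j,$$

for a constant $C_1\ge1$. Put $h_J=f_J$ and $s_J=1$. By (B.2), $\sum_{j<J}\theta_js_j\le C\mathcal B_L$. Since $|Dh|\le P|h|/\kappa$,

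$$\sup_{f\in\mathcal F}\Big|Df-\sum_{j=0}^JDh_j\Big|\le C\mathcal B_L.\tag{B.3}$$

Let $\mathcal V_j$ be the set of possible functions $h_j/(C_1s_j)$. It lies in the unit ball of $L^2(P)$ and has at most $4^{k_j}$ members. Condition on block 1. Steps 2–4 estimate $Dv$ within $C\theta_j$, simultaneously for all $j$ and $v\in\mathcal V_j$.

**Step 2: a witness (block 2).** Group the tuples into triples. Apply (F2) to $-W_2(v,v)/(6n\kappa)$ with $z=6k_j$. By Lemma 1, this gives estimates with

$$|\hat q_j(v)-(Dv)^2|\le K\theta_j^2\qquad(0\le j\le J,\ v\in\mathcal V_j),$$

for a constant $K$. The total failure probability is at most $\sum_j4^{k_j}e^{-6k_j}\le e^{-L}/10$.

Maximize $\hat q_j(v)-K\theta_j^2$ over all $j$ and $v\in\mathcal V_j$. Let $v_0$ be a maximizing function, and let $w^2$ be the positive part of the maximum, with $w\ge0$. Then

$$|Dv_0|\ge w,\qquad (Dv)^2\le w^2+2K\theta_j^2\quad(v\in\mathcal V_j).\tag{B.4}$$

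Call level $j$ *active* if $w\ge K'\theta_j$, where $K'\ge\sqrt{2K}$ is a large constant. At inactive levels, estimate $Dv$ by zero. By (B.4), the error is at most $C\theta_j$. If no level is active, go to Step 5.

**Step 3: the sign of the witness (block 3 and the unlabeled sample).** Condition also on block 2, and put $d=Dv_0$. Some level is active, so $|d|\ge K'\theta_J\ge K'\omega$. We use (F2) with $z=L+3$.

Suppose $\omega=\sqrt{L/A}$. Then $U,T\ge L/c_0^2$, so the variance form of (F2) applies. We have $P_Uv_0^2\le C$. The average of $v_0$ over a tuple has mean $Pv_0$ and variance

$$n^{-2}\big(m\operatorname{Var}_{P_+}v_0+(n-m)\operatorname{Var}_{P_-}v_0\big)\le1/n.$$

We can thus estimate $d=(P_U-P)v_0/(\pi-\alpha)$ within $C\omega$.

Otherwise, $\omega^3=\sqrt{nL/T}/\zeta$. Applying (F2) to $W_3(v_0,v_0,v_0)$ estimates $d^3$ within $C\omega^3$. In both cases, a large $K'$ ensures that we obtain the sign of $d$.

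**Step 4: active levels (block 3).** Use $W_2$ and (F2) as in Step 2, with $K$ chosen large enough for both steps. We obtain $\hat q$ within $K\theta_J^2$ of $d^2$. We also obtain $\hat c_j(v)$ within $K\theta_j^2$ of $d\,Dv$, for all $j$ and $v\in\mathcal V_j$.

Let $\hat d$ be $\sqrt{\hat q}$ with the sign from Step 3. Since $K\theta_J^2\le d^2/2$, we have $|\hat d|\ge|d|/2$ and $|\hat d-d|\le K\theta_J^2/|d|$. At an active level, (B.4) gives $|Dv|\le2|d|$. Hence

$$\Big|\frac{\hat c_j(v)}{\hat d}-Dv\Big|\le\frac{K\theta_j^2+|Dv|\,|d-\hat d|}{|\hat d|}\le\frac{6K\theta_j^2}{|d|}\le C\theta_j.$$

If $\hat q\le0$, which occurs only on a failure event, output zero.

**Step 5: summation.** Rescaling estimates $Dh_j$ within $C\theta_js_j$. These errors sum to at most $C\mathcal B_L$ over $j<J$. If $\theta_*=\omega$, the error at level $J$ is at most $C\theta_J\le2C\omega$.

Otherwise $\theta_*=\sqrt{A/T}$. In this case, estimate $Df_J=(P_U-P)f_J/(\pi-\alpha)$ by empirical means from the unlabeled sample and the pooled block 3. The function $f_J$ takes at most $2^{k_J}$ values, fixed by block 1. By (F1) and Lemma A.4, the uniform error is at most

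$$C\sqrt{k_J/A}\;r_{k_J}\le C\theta_Jr_{k_J},$$

because $k_J\le2T\theta_J^4\le8A\theta_J^2$. Together with (B.2) and (B.3), this proves the uniform bound. The excess risk bound follows.

**Expected risk.** Let $\hat R_L$ be the estimator at confidence parameter $L$. Choose an integer $L_0$ for which $\omega=1$, and take $\hat R_{L_0}=0$. Its band always contains $R$. Starting from $\hat R_1$, clamp successively to the bands $\hat R_L\pm C\mathcal B_L$ for $L=2,\dots,L_0$.

With probability at least $1-2e^{-L}$, all bands from $L$ onward contain $R$. The final error is then at most $2C\mathcal B_L$. Since $\mathcal B_L\le\sqrt L\,\mathcal B_1$, summing these tails bounds the expected uniform error by $C\mathcal B_1$. An approximate minimizer gives the required learner. ∎

## Appendix C. Proof of Theorem 4

Constants here are absolute, and we may assume $\nu>0$. For the stated loss,

$$R(g)=\pi(1-\pi)(2-Dg).$$

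It therefore suffices to bound the *regret* $\sup_gDg-D\hat g$ from below.

### C.1 Likelihood bounds

Let $\beta=\alpha$ if $U\le nT$, and $\beta=\pi$ otherwise. Put $\lambda=\sqrt n\,|\alpha-\beta|$, so that

$$T\lambda^2+U(\pi-\beta)^2=A.\tag{C.1}$$

For a finitely supported law $Q$ and a function $u$ with $Qu=0$ and $|u|\le1$, set

$$P_+=(1+(1-\beta)u)Q,\qquad P_-=(1-\beta u)Q.$$

Then $D=uQ$ and $P_U=(1+(\pi-\beta)u)Q$. Let $\Lambda_u$ be the likelihood ratio of all the data relative to $u=0$, and let $\mathbb E_0$ denote expectation under $u=0$.

Let $e_l$ be the coefficient of $t^l$ in $G(t)=(1+(1-\beta)t)^m(1-\beta t)^{n-m}$, and put $B_l=e_l^2/\binom nl$. Averaging over the labels shows that one tuple has likelihood ratio

$$F_u(x)=\sum_{l=0}^n\frac{e_l}{\binom nl}\sum_{|S|=l}\prod_{j\in S}u(x_j).$$

By orthogonality, $\mathbb E_0F_uF_{u'}=\sum_lB_lq^l$, where $q=Q(uu')$. Here $B_0=1$ and $B_1=\lambda^2$.

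The single-tuple case of part (i) below, with $\beta=\alpha$ and $u=u'$, follows from [13, Theorem 1.2].

**Lemma C.1.** *(i) If $0\le q\le c$, then*

$$\mathbb E_0F_uF_{u'}\le e^{C(\lambda^2q+q^2)},\qquad \mathbb E_0\Lambda_u\Lambda_{u'}\le e^{C(Aq+Tq^2)}.$$

*(ii) Let $\bar\lambda=\max\{1,\lambda\}$. If $0\le\bar\lambda\theta\le c$, then*

$$\sum_{l\text{ odd}}B_l\theta^{2l}\le C(\lambda^2\theta^2+\zeta^2\theta^6/n).$$

*Proof.* (i) The inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ gives $|G(t)|\le e^{\lambda s+s^2/2}$ on the circle $|t|=s/\sqrt n$. For $l\ge1$, apply Cauchy's estimate with $s=\min\{\sqrt l,l/\lambda\}$ and use $\binom nl\ge(n/l)^l$. This gives

$$B_l\le e^{3l}\max\{1,\lambda^2/l\}^l\le e^{3l}(1+\lambda^{2l}/l!).$$

Using the exact values of $B_0$ and $B_1$, we get $\sum_lB_lq^l\le\exp(e^3\lambda^2q)+Cq^2$, which proves the first bound. Each unlabeled point contributes a factor $1+(\pi-\beta)^2q$. Independence and (C.1) give the second.

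(ii) For $|t|\le1/2$, write $\log G=E+O$ as a sum of even and odd parts. The coefficient of $t^i$ is $(-1)^{i-1}p_i/i$, where $p_i=m(1-\beta)^i+(n-m)(-\beta)^i$. We have $|p_i|\le n$ and $p_1=n(\alpha-\beta)$. For odd $i\ge3$,

$$p_i=n(\alpha-\beta)\big[(1-\beta)^i+\beta^i\big]+n\beta(1-\beta)\big[(1-\beta)^{i-1}-\beta^{i-1}\big].$$

The last bracket is at most $|1-2\beta|\le\zeta+2|\alpha-\beta|$ in absolute value, so $|p_i|\le n(2|\alpha-\beta|+\zeta)$. Hence

$$|E(t)|\le n|t|^2,\qquad |O(t)|\le2\sqrt n\,\lambda|t|+n\zeta|t|^3.$$

On the circle $|t|=\sqrt{l/n}/(2\bar\lambda)$, we have $|E|\le l/4$ and

$$|O|\le\frac{\sqrt l\,\lambda}{\bar\lambda}+\frac{\zeta l^{3/2}}{8\sqrt n\,\bar\lambda^3}\le\frac{9l}8.$$

The odd part of $G$ is $e^E\sinh O$, and $|\sinh O|\le|O|e^{|O|}$. Cauchy's estimate therefore gives, for odd $l$,

$$B_l\le(C\bar\lambda)^{2l}\Big(\frac{\lambda^2}{\bar\lambda^2}+\frac{\zeta^2}{n\bar\lambda^6}\Big).$$

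Sum the geometric series over odd $l\ge3$ and add $B_1\theta^2$. ∎

### C.2 The term $\Phi(\theta)$

Fix $\theta\in(0,1]$ and put $d=\lceil A\theta^2+T\theta^4\rceil$. Let $\bar{\mathfrak R}_d$ be the complexity of the class $(x,x')\mapsto g(x)-g(x')$. Holding $x'$ fixed shows that $\bar{\mathfrak R}_d\ge\mathfrak R_d-d^{-1/2}$. Since $\bar{\mathfrak R}_1=\nu/2$, Lemma A.1 gives $\bar{\mathfrak R}_d\ge\nu/(6\sqrt d)$. Together, these imply $\bar{\mathfrak R}_d\ge\nu\mathfrak R_d/10$.

Choose pairs $(x_i,x_i')$, $i\le d$, such that $\bar g_i=g(x_i)-g(x_i')$ satisfies

$$\mathbb E\sup_g\sum_i\sigma_i\bar g_i\ge d\,\bar{\mathfrak R}_d/2.\tag{C.2}$$

Let $Q$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$, with $(i,+1)$ representing $x_i$ and $(i,-1)$ representing $x_i'$. Revealing these indices can only help the learner. Draw $\sigma$ uniformly and put $u(i,z)=\epsilon\theta\sigma_iz$, for a small constant $\epsilon$. Then

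$$Dg=\frac{\epsilon\theta}{2d}\sum_i\sigma_i\bar g_i.$$

Let $\mu_i=\mathbb E[\sigma_i\mid\text{data}]$. Pinsker's inequality, independence of the signs and Lemma C.1(i) give

$$\mathbb E\|\mu\|_2^2\le2I(\sigma;\text{data})\le2\max_\sigma\log\mathbb E_0\Lambda_u^2\le C\epsilon^2d.$$

Flip $\sigma_i$ together with the second coordinate of every observation with index $i$. This preserves the joint law, negates $\mu_i$ and fixes the other coordinates of $\mu$. Thus the law of $\mu$ is invariant under coordinatewise sign changes. Lemma A.1 now gives

$$\mathbb E\sum_i\sigma_i\big(\hat g(x_i)-\hat g(x_i')\big)\le\mathbb E\sup_g\sum_i\mu_i\bar g_i\le3\,\mathbb E\|\mu\|_2\sqrt d\,\bar{\mathfrak R}_d\le C\epsilon d\,\bar{\mathfrak R}_d.$$

For small $\epsilon$, comparison with (C.2) bounds the expected regret below by $c\theta\bar{\mathfrak R}_d\ge c\nu\Phi(\theta)$.

If $U=0$ and all $nT$ labels are revealed, the same argument applies with $\theta=1$ and $d=nT$, since each instance contributes at most $\epsilon^2$ to $\log\mathbb E_0\Lambda_u^2$. This gives the supervised lower bound $c\nu\mathfrak R_{nT}$ used in Sec. 4.

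### C.3 The term $\omega$

Let $Q$ be uniform on $\{\pm1\}$, representing points $x,x'$ for which $g(x)-g(x')$ has oscillation at least $\nu/2$ over $\mathcal G$. Compare $u(z)=\theta z$ with $u(z)=-\theta z$, where $\theta=\epsilon\omega$. By (C.1), $\bar\lambda\theta\le\epsilon$. Write $F_{\pm\theta}$ for the two tuple likelihood ratios.

On the uniform cube, the noise operator $\mathsf T_\rho$ multiplies terms of degree $l$ by $\rho^l$. Hence $\mathsf T_\rho F_\theta=F_{\rho\theta}$. We use Bonami's inequality $\|\mathsf T_{1/\sqrt3}f\|_4\le\|f\|_2$ and Borell's inequality $\|\mathsf T_{1/\sqrt6}f\|_{-2}\ge\|f\|_{1/2}$ for $f>0$ [18, 19].

For a density $f$, Hölder's inequality gives $\|f\|_{1/2}\ge\|f\|_2^{-2}$. By Borell's inequality and Lemma C.1(i), for small $\epsilon$,

$$\|1/F_\theta\|_2\le\|F_{\sqrt6\theta}\|_2^2\le2.$$

Cauchy–Schwarz, Bonami's inequality and Lemma C.1(ii) then give

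$$
\mathbb E_0\big(\sqrt{F_\theta}-\sqrt{F_{-\theta}}\big)^2
\le\|F_\theta-F_{-\theta}\|_4^2\,\|1/F_\theta\|_2
\le8\sum_{l\text{ odd}}B_l(3\theta^2)^l
\le C\Big(\lambda^2\theta^2+\frac{\zeta^2\theta^6}n\Big).
$$

An unlabeled point has squared Hellinger distance at most $C(\pi-\beta)^2\theta^2$. By subadditivity and (C.1), the squared Hellinger distance for all the data is at most

$$C(A\theta^2+T\zeta^2\theta^6/n)\le C\epsilon^2.$$

For small $\epsilon$, the total variation distance is at most $1/2$. For every $g$, the regrets under the two hypotheses sum to at least $\theta\nu/4$. One of the two expected regrets is therefore at least $\theta\nu/16$. With Appendix C.2, this proves (a).

### C.4 The full sum

If $J=0$, or if the sum in (3.2) is at most $\omega$, take $\mathcal G'=\mathcal G$ and apply (a). Otherwise, for $0\le j\le J$, put

$$\theta_j=2^{-j},\qquad d_j=\lceil A\theta_j^2+T\theta_j^4\rceil,\qquad \phi_j=\Phi(\theta_j).$$

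By (B.1), $1\le T\theta_j^4\le d_j\le3T\theta_j^4$. In particular, the $d_j$ are distinct.

We select scales by a standard device [15, Chapter 2]. Let

$$S=\{j:\ \phi_i\le2^{|i-j|/2}\phi_j\text{ for all }0\le i\le J\}.$$

For each $i$, a maximizer $j$ of $2^{-|i-j|/2}\phi_j$ belongs to $S$ and satisfies $\phi_i\le2^{-|i-j|/2}\phi_j$. Hence $\sum_j\phi_j\le C\sum_{j\in S}\phi_j$. For $i<j$ in $S$, the definition also gives

$$\mathfrak R_{d_i}\le2^{-(j-i)/2}\mathfrak R_{d_j},\qquad \sqrt{d_j}\,\mathfrak R_{d_j}\le C2^{-(j-i)/2}\sqrt{d_i}\,\mathfrak R_{d_i}.\tag{C.3}$$

Let $Q$ be uniform on a sign cube with coordinates $z_{j,i}$, for $j\in S$ and $1\le i\le2^{8d_j}$. Define

$$\mathcal G'=\Big\{c_1\sum_{j\in S}\mathfrak R_{d_j}\,z_{j,i_j}\ :\ 1\le i_j\le2^{8d_j}\Big\}.$$

Massart's finite-class bound gives

$$\mathfrak R_k(\mathcal G')\le Cc_1\sum_{j\in S}\mathfrak R_{d_j}\min\{1,\sqrt{d_j/k}\}\le Cc_1\mathfrak R_k.$$

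For the last inequality, split the sum into $d_j\ge k$ and $d_j<k$. Both parts are geometric by (C.3), and every term is at most $3\mathfrak R_k$ by Lemma A.1. Also $\sum_{j\in S}\mathfrak R_{d_j}\le C$. For a small absolute $c_1$, the class therefore has the required range and complexities.

Draw independent uniform indices $I_j$ and put $u=\epsilon\sum_{j\in S}\theta_jz_{j,I_j}$. For a second draw $u'$,

$$q=\epsilon^2\sum_{j\in S}\theta_j^2\mathbf 1\{I_j=I_j'\},\qquad Aq+Tq^2\le2\epsilon^2\sum_{j\in S}d_j\mathbf 1\{I_j=I_j'\}.$$

The inequality holds because the sum defining $q$ is at most $4/3$ times its largest term. For small $\epsilon$, Lemma C.1(i) gives $\mathbb E_0\Lambda_u\Lambda_{u'}\le\prod_j2^{d_j\mathbf 1\{I_j=I_j'\}}$.

Fix $I_j$ and average over the other indices. The resulting likelihood ratio has second moment at most

$$2^{d_j}\prod_{l\ne j}\big(1+2^{-7d_l}\big)\le2^{d_j+1}.$$

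Hence $I(I_j;\text{data})\le(d_j+1)\log2$. By Fano's inequality, every estimate of $I_j$ errs with probability at least $1-(d_j+2)/(8d_j)\ge1/2$.

A learner that selects indices $\hat I_j$ has regret $c_1\epsilon\sum_{j\in S}\phi_j\mathbf 1\{\hat I_j\ne I_j\}$. Its expectation is at least $c\sum_j\phi_j\ge c\mathcal B_1/2$. Since $\nu\le4$, this proves (b). ∎
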